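# No Classification Rule Based on Distances to the Query Is Universally Consistent for Brownian Curves in $L^2$

Claude

*Autonomous unpublished manuscript*

**Résumé.** Une règle à noyau ne voit les courbes d'apprentissage qu'à travers leurs distances à la courbe à classer. Nous montrons que cette information peut être insuffisante, quel que soit l'usage qu'on en fait. Pour le mouvement brownien dans $L^2$ et tout $\varepsilon>0$, toute règle fondée sur ces distances et sur les étiquettes admet un problème de risque de Bayes nul où la limite supérieure de son risque vaut au moins $1/2-\varepsilon$. Pour les courbes gaussiennes dans un espace de Hilbert, nous déterminons l'ordre critique de la densité du spectre.

**Mots-clés.** Règle de Bayes; règle à noyau; condition de Besicovitch; champ aléatoire fonctionnel; consistance.

**Abstract.** A kernel rule sees the training curves only through their distances to the curve to be classified. We show that this information can be insufficient, however it is used. The curves lie in a Hilbert space and have i.i.d. scores with a fourth moment and a smooth positive density on some interval. Let $d_j$ count the eigenvalues in $(A^{-j-1},A^{-j}]$, where $A>1$. Suppose that $d_j/\log j\to\infty$, as for Brownian motion in $L^2$. Then, for every $\varepsilon>0$ and every rule based on these distances and the labels, there is a problem with Bayes risk zero on which the upper limit of the risk is at least $1/2-\varepsilon$. The training curves may be independent, or conditionally independent given any stationary balanced label field. For Gaussian curves the order $\log j$ is critical. If $d_j/\log j\to0$, an average of kernel estimates is consistent for every regression function and every stationary field on $\mathbb Z^N$ with mixing rate $O(t^{-\theta})$, $\theta>N$.

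**Keywords.** Bayes rule; kernel rule; Besicovitch condition; functional random field; consistency.

## 1 Introduction

In an image sequence each pixel carries a curve, and one wishes to assign the pixels to classes. Abraham et al. (2006) proved the consistency of the moving window rule for independent curves, and Younso (n.d.) extended their results to mixing random fields. Both works assume the Besicovitch condition: averages of the regression function over small balls must converge to it in measure. This is a restriction on the unknown function, and in $\mathbb R^d$ it is not needed. The moving window is only one kernel among many. Can a better kernel, or any better use of the distances, remove the restriction?

Ball averages are known to misbehave in infinite dimension. Preiss (1981) constructed a Gaussian measure on a Hilbert space that violates the density theorem, and Preiss et al. (2021) made the failure uniform in the centre. Tišer (1988) proved a positive result for rapidly decreasing eigenvalues. The recent preprints [16] and [17] study how differentiation depends on the covariance spectrum and on the norm. For the nearest neighbour rule, see Cérou and Guyader (2006) and Pestov (2025). These results concern specific averages. They do not exclude, for example, an oscillating kernel that extrapolates from large radii.

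The closest obstruction to all uses of the distances that we know of is due to Davies (1971). He built a compact metric space carrying two distinct probability measures that agree on all balls. No such pair exists in a separable Banach space (Preiss and Tišer, 1991).

We prove that a randomized form of Davies' phenomenon nevertheless occurs for Brownian motion in $L^2$, and for a large class of curves with independent scores. Their law can be split at random into two halves so that, for a typical curve $x$, the exact masses that the halves give to all balls centred at $x$ say almost nothing about which half contains $x$. For Gaussian curves we also find the critical density of the spectrum. Universally consistent rules do exist in separable metric spaces for independent data (Hanneke et al., 2021; Györfi and Weiss, 2021). They compare the training curves with one another or with prototypes, and our theorem shows that some such additional information is necessary.

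The proof borrows several ideas. That points of a small Gaussian ball are atypical is the mechanism behind Preiss's example. We also use Stein's integration by parts, amplification by majority vote, an iteration in the style of convex integration, and the method of two fuzzy hypotheses (see Tsybakov, 2009). The telescoping over scales is modelled on Enflo (1973).

## 2 Distance rules for functional random fields

Let $(\mathcal E,\|\cdot\|)$ be a separable Hilbert space, and let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathcal E\times\{0,1\}$. The training data $D_{\mathbf n}$ are its values on $\mathcal I_{\mathbf n}=\prod_{k\le N}\{1,\dots,n_k\}$, a set of $\hat{\mathbf n}$ sites. We write $\mathbf n\to\infty$ when $\min_k n_k\to\infty$.

The test pair $(X,Y)$ has the law of $(X_{\mathbf i},Y_{\mathbf i})$ and is independent of the field. Let $\mu$ be the law of $X$, let $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, and let $L^*$ be the Bayes risk. A classifier $g_{\mathbf n}$ has error probability $L_{\mathbf n}=\mathbb P\{g_{\mathbf n}(X)\ne Y\mid D_{\mathbf n}\}$. It is consistent if $\mathbb EL_{\mathbf n}\to L^*$. The coefficient $\alpha(t)$ is the supremum of $|\mathbb P(S\cap S')-\mathbb P(S)\mathbb P(S')|$ over events determined by two sets of sites at distance at least $t$.

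We call $g_{\mathbf n}$ a *distance rule* if, for some Borel map $G_{\mathbf n}$,

$$g_{\mathbf n}(x)=G_{\mathbf n}\Big(x,\ \big(\|X_{\mathbf i}-x\|,\,Y_{\mathbf i}\big)_{\mathbf i\in\mathcal I_{\mathbf n}}\Big).\tag{1}$$

The map $G_{\mathbf n}$ may be designed with full knowledge of $\mu$. This class contains:

- all kernel rules, with kernels of either sign that may depend on $\mathbf n$, on $x$ and on the site;
- all weighted nearest neighbour rules, and local polynomial fits in the distance;
- any selection or aggregation of these that is made at $x$ from the list in (1).

Procedures that use distances between training curves, such as global cross-validation, are not of this form.

Our lower bound holds in the usual model of an image. A *balanced label field* is a strictly stationary $\{0,1\}$-valued field $(Y_{\mathbf i})$ with $\mathbb P\{Y_{\mathbf i}=1\}=1/2$. Let $M$ be a Borel set with $\mu(M)=1/2$. Given the labels, draw the $X_{\mathbf i}$ independently, from $\mu(\cdot\mid M)$ if $Y_{\mathbf i}=1$ and from $\mu(\cdot\mid M^c)$ otherwise. We call the result the *field generated by $M$*. It satisfies

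$$X_{\mathbf i}\sim\mu,\qquad Y_{\mathbf i}=\mathbb I_M(X_{\mathbf i}),\qquad L^*=0.$$

Independent labels give i.i.d. data. In general the field has the same coefficients $\alpha(t)$ as its labels, and $\mathbb P\{X_{\mathbf i}\in B,X_{\mathbf j}\in B\}\le4\mu(B)^2$ for $\mathbf i\ne\mathbf j$. So if the labels mix fast enough, the field satisfies all hypotheses of Younso's consistency theorem except possibly the Besicovitch condition.

## 3 Hypotheses and results

Let $(e_k)_{k\ge1}$ be orthonormal in $\mathcal E$, and let $\lambda_k>0$ with $\sum\lambda_k<\infty$. We consider curves

$$X=X^\perp+\sum_{k\ge1}\sqrt{\lambda_k}\,\xi_ke_k,$$

where $X^\perp$ is orthogonal to every $e_k$, independent of $(\xi_k)$, and otherwise arbitrary. A deterministic mean can be subtracted without changing any distance. Fix $A>1$ and put

$$\Lambda_j=\{k:\ A^{-j-1}<\lambda_k\le A^{-j}\},\qquad d_j=\operatorname{Card}\Lambda_j.$$

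**Assumption 1** The $\xi_k$ are i.i.d., $\mathbb E\xi_1^4<\infty$, and the restriction of their law to some open interval has a positive $C^\infty$ density $\varrho$.

**Assumption 2** $d_j/\log j\to\infty$ as $j\to\infty$.

Gaussian, uniform and Laplace scores satisfy Assumption 1. If $\lambda_k\asymp k^{-c}$ with $c>1$, then $d_j$ grows exponentially once $A$ is large, so Assumption 2 holds. Both assumptions therefore hold for Brownian motion in $L^2[0,1]$, where $\lambda_k=\pi^{-2}(k-1/2)^{-2}$.

**Theorem 1 (Inconsistency of all distance rules)** Suppose that Assumptions 1 and 2 hold, and let $\varepsilon>0$. There is a random Borel set $M$ with $\mu(M)=1/2$, whose law depends only on $\mu$ and $\varepsilon$, with the following property. For every balanced label field, every $\mathbf n$ and every distance rule, the risk $\mathbb EL_{\mathbf n}$ on the field generated by $M$, averaged over $M$, is at least $1/2-\varepsilon$.

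Consequently, for every balanced label field and every family $(g_{\mathbf n})$ of distance rules, there is a fixed set $M$ for which

$$L^*=0\qquad\text{and}\qquad\limsup_{\mathbf n\to\infty}\mathbb EL_{\mathbf n}\ge\tfrac12-\varepsilon.$$

Some condition on the law of the scores is needed. If $X^\perp=0$ and the $\xi_k$ are fair signs, all balls of a given radius centred in the support have the same mass. Ball averaging is then a contraction of $L^1(\mu)$, so the Besicovitch condition holds for every $\eta$; compare Mattila (1980).

For the converse, let $J=\lfloor\log\log\hat{\mathbf n}/(4\log A)\rfloor$. When $J\ge1$, define

$$\eta_{\mathbf n}(x)=\frac1J\sum_{j=J+1}^{2J}\frac{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}Y_{\mathbf i}\exp(-A^j\|X_{\mathbf i}-x\|^2/2)}{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\exp(-A^j\|X_{\mathbf i}-x\|^2/2)}.\tag{2}$$

**Theorem 2 (Consistency below the critical order)** Suppose that $X^\perp=0$, that the $\xi_k$ are independent standard normal variables, and that $d_j/\log j\to0$. Then the distance rule $g_{\mathbf n}=\mathbb I_{\{\eta_{\mathbf n}>1/2\}}$ is consistent for every $\eta$ and every strictly stationary field with $X_{\mathbf i}\sim\mu$ and $\alpha(t)=O(t^{-\theta})$ for some $\theta>N$.

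For example, take Gaussian curves with $\lambda_k=\exp(-k/\log^c(k+1))$, $c>0$, so that $d_j\asymp(\log j)^c$. A distance rule that is consistent for all $\eta$ exists if $c<1$, and none exists if $c>1$, even for independent data. The theorems do not decide the case $d_j\asymp\log j$, and they do not cover non-Hilbertian norms.

## 4 Proofs

### 4.1 Profiles

For $y\in\mathcal E$ write $y_k=\langle y,e_k\rangle/\sqrt{\lambda_k}$, and call these numbers the coordinates of $y$. Define probability measures

$$\mu_{x,t}(dy)=Z_x(t)^{-1}\exp(-t\|y-x\|^2/2)\,\mu(dy).$$

The *profile* at $x$ of a bounded Borel function $f$ is the sequence

$$T_xf(t)=\int f\,d\mu_{x,t},\qquad t=0,1,2,\dots$$

For a function $\Phi(x,y)$, we write $T_x\Phi$ for the profile of $\Phi(x,\cdot)$. We write $\Phi\equiv\Psi$ if $T_x\Phi=T_x\Psi$ for all $x$. Three facts will be used.

First, let $|F|\le1$ and $\int F\,d\mu=0$. Under $(1\pm F)\mu$, the variable $\exp(-\|y-x\|^2/2)\in[0,1]$ has moments $Z_x(t)(1\pm T_xF(t))$. Hence *$x$ and $T_xF$ determine the law of $\|y-x\|$ under both measures*, in a Borel manner.

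Second, the coordinates are independent under $\mu_{x,t}$, and the law of $y_k$ depends on $x$ only through $x_k$. Thus

$$T_x(fg)=T_xf\cdot T_xg\quad\text{if $f$ and $g$ depend on disjoint sets of coordinates.}\tag{3}$$

Third, fix a nondegenerate compact interval $I$ inside the interval of Assumption 1. Let $\varphi$ be bounded, Lipschitz in $y_k$, and zero for $y_k\notin I$. Put $D_k\varphi=-\partial_k(\varrho(y_k)\varphi)/\varrho(y_k)$ for $y_k\in I$, and $D_k\varphi=0$ otherwise. Integration by parts gives

$$T_x[D_k\varphi](t)=-t\lambda_k\,T_x[(y_k-x_k)\varphi](t).\tag{4}$$

For functions of one variable we write $D$.

A small profile is not enough for Theorem 1, because a large sample detects any fixed nonzero signal. We shall write the profile of a suitable function *exactly* as a sum of terms that a small random perturbation can absorb.

### 4.2 An identity between blocks of coordinates

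Fix the following functions of one variable.

- Let $\psi$ be smooth, supported in the interior of $I$, with $\mathbb E\psi(\xi_1)=1$. Put $u=D\psi$ and $v=Du$. Integration by parts gives $\mathbb E\,\xi_1u(\xi_1)=1$ and $\mathbb Ev(\xi_1)=0$.
- Let $s$ equal $-1$ on a left part of $I$, $+1$ on the rest of $I$, and $0$ off $I$, with $\mathbb Es(\xi_1)=0$. Put $\psi_0(z)=-\varrho(z)^{-1}\int_{\min I}^zs\varrho$ on $I$, and $\psi_0=0$ off $I$. Then $\psi_0$ is Lipschitz and $D\psi_0=s$ almost surely.
- Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$, and supported in $(-1,1)$.

Let $w\in(0,1)$, and let $m$ be an integer with $mw^2\ge1$. Both will be chosen later. Constants $C,C_1$ depend only on $A$, the law of $\xi_1$ and the functions just fixed. In particular they do not depend on $m$ or $w$.

A *full block* of level $j$ is a set $B\subset\Lambda_j$ with $m$ elements. For $k\in\Lambda_j$ put $\vartheta_k=A^j\lambda_k\in(1/A,1]$. With all sums over $k\in B$, set

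$$\beta=\frac1m\sum y_ku(y_k),\qquad\tau=\frac1m\sum\frac{v(y_k)}{\vartheta_k},\qquad\chi=\kappa(2\beta-2)\,\kappa(\tau/w),\qquad\omega=\frac\chi\beta,$$

where $\omega=0$ when $\chi=0$. Define $E_B=1-\chi$ and

$$P_B=\frac\omega m\sum x_ku(y_k),\qquad Q_B=\frac\omega m\sum(y_k-x_k)u(y_k),\qquad R_B=\frac1m\sum x_k\psi(y_k)\,\partial_k\omega,$$

$$P'_B=\frac\omega m\sum\vartheta_kx_k(y_k-x_k)\psi(y_k),\qquad Q'_B=\omega\tau-\frac1m\sum\frac{u(y_k)}{\vartheta_k}\,\partial_k\omega.$$

Informally, $P_B$ indicates that $y$ copies $x$ on $B$, $Q_B$ that $y$ is unrelated to $x$ on $B$, and $E_B$ that $y$ is atypical on $B$.

A *single block* of level $j$ is a set $B=\{k\}\subset\Lambda_j$. For it we define

$$P_B=s(y_k),\qquad E_B=\mathbb I_{\{y_k\notin I\}},\qquad R_B=0,\qquad P'_B=\vartheta_k(y_k-x_k)\psi_0(y_k).$$

A function has *size at most $\sigma$* on a block $B$ if it equals $\sigma\langle a(x),b(y)\rangle$, where $a$ and $b$ are Borel maps into $\mathbb R^{3m}$ that depend only on the coordinates in $B$, with $\int|a|\,d\mu\le1$ and $\sup|b|\le1$.

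**Lemma 1**

(a) The functions $P_B,Q_B,E_B,P'_B$ have size at most $C$. The functions $R_B,Q'_B$ have size at most $Cw$.

(b) For a full block, $P_B+Q_B+E_B=1$ and $\int E_B\,d\mu\le C/(mw^2)$.

(c) Let $B$ be a block of level $j$, and let $\tilde B$ be a full block of level $j'$ disjoint from $B$. Then

$$P_BQ_{\tilde B}\equiv R_BQ_{\tilde B}+A^{j'-j}P'_BQ'_{\tilde B}.\tag{5}$$

*Proof.* (a) Where $\chi\neq0$ we have $\beta>1/2$ and $|\tau|<w$. Also $|\partial_k\beta|+|\partial_k\tau|\le C/m$. Hence

$$0\le\omega\le2,\qquad|\omega\tau|\le2w,\qquad|\partial_k\omega|\le\frac C{mw}\le Cw.$$

So each function attached to a full block has the form

$$\frac1m\sum_{k\in B}\big(c_{k0}(y)+c_{k1}(y)x_k+c_{k2}(y)x_k^2\big).$$

The coefficients are bounded by $C$, and by $Cw$ in the case of $R_B$ and $Q'_B$. Take $a(x)$ proportional to $m^{-1/2}(1,x_k,x_k^2)_{k\in B}$ and use $\mathbb E\xi_1^4<\infty$. The same argument applies to a single block.

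(b) We have $P_B+Q_B=\omega\beta=\chi$. Under $\mu$, the variables $\beta$ and $\tau$ have means $1$ and $0$ and variances at most $C/m$. Chebyshev's inequality gives the bound.

(c) For a full block,

$$P_B-R_B=\sum_{k\in B}D_k\Big(\frac{\omega x_k\psi(y_k)}m\Big),\qquad Q'_B=\sum_{k\in B}D_k\Big(\frac{\omega u(y_k)}{m\vartheta_k}\Big).$$

For a single block, $P_B=D_k\psi_0(y_k)$. Therefore (4) yields

$$T_x[P_B-R_B](t)=-tA^{-j}\,T_xP'_B(t),\qquad T_xQ'_{\tilde B}(t)=-tA^{-j'}\,T_xQ_{\tilde B}(t).\tag{6}$$

It follows that $T_x[P_B-R_B]\cdot T_xQ_{\tilde B}=A^{j'-j}\,T_xP'_B\cdot T_xQ'_{\tilde B}$. Now apply (3). ∎

The identity (5) does not involve $t$, and each term on its right side contains a factor of size at most $Cw$.

### 4.3 A function hidden by a small perturbation

Write $d_{TV}$ for the total variation distance between the laws of two random elements.

**Lemma 2** Suppose that Assumption 1 holds. Let $\Gamma$ be a set of indices with $\operatorname{Card}(\Gamma\cap\Lambda_j)/\log j\to\infty$, and let $\varepsilon>0$. There are a Borel function $f$ and a random function $W$, both depending only on the coordinates in $\Gamma$, such that:

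(i) $|f|\le1$, $\int f\,d\mu=0$ and $\int|f|\,d\mu\ge1-\varepsilon$;

(ii) $\|W\|_\infty\le\varepsilon$, and $W$ takes its values in a set of Borel functions that is compact for the uniform norm;

(iii) for each sign, $\int d_{TV}\big(T_x(\pm f+W),\,T_xW\big)\,\mu(dx)\le\varepsilon$.

*Proof.* Put $p_j=\lceil\log j\rceil$ and $c_0=\lceil2/\mathbb P\{\xi_1\in I\}\rceil$. We shall choose $w$, then $m$, then a large integer $J$. Once $J$ is large, $\Gamma$ contains pairwise disjoint blocks as follows: $c_0p_J$ single blocks of level $J$, and $3p_j$ full blocks of each level $j>J$.

**Step 1: the function $f$.** For $j>J$, expand $1=\prod_B(P_B+Q_B+E_B)$ over the blocks of level $j$. Let $\chi_j$ be the sum of the monomials with at most $p_j$ factors of type $E$. Since $P_B+Q_B=1-E_B$, the function $\chi_j$ depends only on $y$. It is the probability that at most $p_j$ of $3p_j$ independent events, with probabilities $E_B(y)$, occur. Hence $0\le\chi_j\le1$, and a union bound gives

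$$\int(1-\chi_j)\,d\mu\le\Big(\frac{8C}{mw^2}\Big)^{p_j}.\tag{7}$$

Write $\chi_j=U_j+V_j$, where $U_j$ collects the monomials with at least $p_j$ factors of type $P$. Every monomial of $V_j$ then has at least $p_j$ factors of type $Q$.

At level $J$, expand $\prod_B(P_B+E_B)$ over the single blocks. Let $\chi_J=U_J$ be the sum of the monomials with at least $p_J$ factors of type $P$, and let $V_J=0$. The function $\chi_J$ depends only on $y$ and has mean zero. It equals $\pm1$ when at least $p_J$ of its $c_0p_J$ coordinates lie in $I$, and $0$ otherwise. By the law of large numbers, $\int|\chi_J|\,d\mu\to1$ as $J\to\infty$.

Define $f=\prod_{i\ge J}\chi_i$. Then $|f|\le1$ and $\int f\,d\mu=0$.

**Step 2: telescoping.** Put

$$f_j=U_j\prod_{i\ge J,\ i\ne j}\chi_i,\qquad H_j=\prod_{i\ge J,\ i\ne j,j+1}\chi_i.$$

Then $f_J=f$, $|H_j|\le1$, and

$$f_j-f_{j+1}=(U_jV_{j+1}-V_jU_{j+1})H_j.$$

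Each monomial of $U_jV_{j+1}$ or $V_jU_{j+1}$ contains $p_j$ disjoint pairs $P_BQ_{\tilde B}$ with $B$ and $\tilde B$ on adjacent levels. By (3), we may apply (5) to each pair. After expansion, every product contains $p_j$ factors of size at most $Cw$. The two levels have at most $Cp_j$ blocks in total, because $p_{j+1}\le2p_j$. Hence, for some $C_1\ge1$,

$$f_j-f_{j+1}\equiv\sum_{\Phi\in\mathcal F_j}\Phi,\qquad\operatorname{Card}\mathcal F_j\le C_1^{p_j},$$

where each term has the form

$$\Phi(x,y)=\sigma_jH_j(y)\,\langle a_\Phi(x),b_\Phi(y)\rangle,\qquad\sigma_j=(C_1w)^{p_j}.$$

Here $a_\Phi$ and $b_\Phi$ are tensor products of at most $C_1p_j$ vectors of $\mathbb R^{3m}$, one for each block. Each factor of $b_\Phi$ has norm at most $1$. By the independence of the blocks, $\int|a_\Phi|\,d\mu\le1$.

To control the end of the telescoping sum, fix $t$. For a block of level $j$, (6) gives

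$$\int|T_xP_B(t)|\,\mu(dx)\le Cw+CtA^{-j},$$

which is at most $2Cw$ for large $j$. Every monomial of $U_j$ has at least $p_j$ such factors. By (3) and independence, after enlarging $C_1$,

$$\int|T_xf_j(t)|\,\mu(dx)\le(C_1w)^{p_j}\quad\text{for all large }j.\tag{8}$$

Now fix $w=e^{-8}C_1^{-3}$, so that

$$\operatorname{Card}\mathcal F_j\cdot\sqrt{\sigma_j}\le e^{-4p_j}\le j^{-4}.\tag{9}$$

Then fix $m$ so large that the right side of (7) is at most $j^{-2}$. Property (i) follows for large $J$. By (8) and (9), for $\mu$-almost every $x$ and all $t$,

$$T_xf(t)=\sum_{j\ge J}\sum_{\Phi\in\mathcal F_j}T_x\Phi(t),\tag{10}$$

and the series converges absolutely.

**Step 3: the perturbation.** For each $\Phi$, take an independent standard Gaussian tensor $G_\Phi$ of the same shape as $b_\Phi$. Put

$$W_j(y)=\sqrt{\sigma_j}\,H_j(y)\sum_{\Phi\in\mathcal F_j}\langle G_\Phi,b_\Phi(y)\rangle.$$

A standard Gaussian tensor $G$ of order $q$ over $\mathbb R^{3m}$ satisfies

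$$\mathbb E\sup_{|b_1|,\dots,|b_q|\le1}|\langle G,b_1\otimes\dots\otimes b_q\rangle|\le Cq\sqrt m.$$

Indeed, the supremum is at most twice the maximum over a product of $1/(2q)$-nets of the unit sphere, and this product has at most $(1+4q)^{3mq}$ points. Together with (9), this gives

$$\mathbb E\|W_j\|_\infty\le C\sqrt m\,p_j\,j^{-4}.\tag{11}$$

So $\tilde W=\sum_{j\ge J}W_j$ converges uniformly almost surely.

Fix an $x$ satisfying (10). Then $T_x(\pm f+\tilde W)$ is obtained from $T_x\tilde W$ by replacing every $G_\Phi$ with $G_\Phi\pm\sqrt{\sigma_j}\,a_\Phi(x)$. Shifting a standard Gaussian vector by $c$ changes its law by at most $|c|$ in total variation. Summing over $\Phi$, integrating in $x$ and using (9), we get

$$\int d_{TV}\big(T_x(\pm f+\tilde W),\,T_x\tilde W\big)\,\mu(dx)\le\sum_{j\ge J}j^{-4}.$$

Finally, let $W=\tilde W$ if $\|W_j\|_\infty\le j^{-2}$ for all $j\ge J$, and let $W=0$ otherwise. By (11) and Markov's inequality, $\mathbb P\{W\ne\tilde W\}\to0$ as $J\to\infty$. This proves (iii) for large $J$. Each $W_j$ lies in a fixed finite-dimensional space, so the bounds $j^{-2}$ confine $W$ to a compact set. They also give $\|W\|_\infty\le\sum_{j\ge J}j^{-2}$, which proves (ii). ∎

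### 4.4 Proof of Theorem 1

Let $\varepsilon<1$. It suffices to prove the bound $1/2-2\varepsilon$.

Enumerate each $\Lambda_j$, and put its $i$-th element in $\Gamma_r$ when $2^r$ is the largest power of $2$ dividing $i$. The sets $\Gamma_0,\Gamma_1,\dots$ are disjoint, and each satisfies the hypothesis of Lemma 2. Let $\varepsilon_r=3^{-r}\varepsilon$, so that $\sum_{r\ge1}\varepsilon_r=\varepsilon/2$. Let $\zeta$ be a fair random sign.

**Step 1: iteration.** We construct random functions $F_r$, starting from $F_0=0$. Each $F_r$ will depend only on the coordinates in $\Gamma_1\cup\dots\cup\Gamma_r$, satisfy $|F_r|\le1-\varepsilon_r$, and range over a set that is totally bounded for the uniform norm.

Suppose that $F_{r-1}$ has been constructed. Choose a deterministic $\varepsilon_r/2$-net $F^{(1)},\dots,F^{(\ell_r)}$ of its set of possible values, for both signs $\zeta$ together. Put

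$$h_{r,l}=1-\tfrac52\varepsilon_r-|F^{(l)}|\in[0,1].$$

Let $l_r$ be the first $l$ with $\|F_{r-1}-F^{(l)}\|_\infty\le\varepsilon_r/2$. Then

$$1-3\varepsilon_r\le h_{r,l_r}+|F_{r-1}|\le1-2\varepsilon_r.\tag{12}$$

Apply Lemma 2 to $\Gamma_r$ with accuracy $\varepsilon_r/\ell_r$. Call the resulting function $f^{(r)}$. Take copies $W_{r,1},\dots,W_{r,\ell_r}$ of the perturbation, independent of each other and of all earlier choices. Define

$$F_r=F_{r-1}+\sum_{l=1}^{\ell_r}h_{r,l}\,S_{r,l},\qquad S_{r,l}=\zeta\,\mathbb I_{\{l=l_r\}}f^{(r)}+W_{r,l}.$$

The perturbations contribute at most $\varepsilon_r$ in the uniform norm. So (12) gives $|F_r|\le1-\varepsilon_r$. The other two properties follow from Lemma 2.

**Step 2: the limit takes the values $\pm1$.** Fix $\zeta$ and all the perturbations. The partial sums of $\sum_r\zeta h_{r,l_r}f^{(r)}$ form a martingale on $(\mathcal E,\mu)$, because $f^{(r)}$ has mean zero and is independent of the earlier groups of coordinates. These sums differ from $F_r$ by at most $\varepsilon/2$, so they are bounded. Hence $F_r$ converges $\mu$-almost everywhere to $F:=\limsup_rF_r$, and $h_{r,l_r}f^{(r)}\to0$ almost everywhere.

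Since $\sum_r\int(1-|f^{(r)}|)\,d\mu<\infty$, we have $|f^{(r)}|\to1$ almost everywhere. Thus $h_{r,l_r}\to0$, and (12) gives $|F|=1$ almost everywhere.

Let $\phi$ be the sign of $f^{(1)}$, with the value $1$ where $f^{(1)}=0$. This function is deterministic. The martingale increments with $r\ge2$ are orthogonal to it, so

$$\int\zeta\phi F\,d\mu\ge(1-\tfrac52\varepsilon_1)(1-\varepsilon_1)-\frac\varepsilon2\ge1-2\varepsilon.$$

Therefore

$$\mu\{F\ne\zeta\phi\}\le\varepsilon.\tag{13}$$

**Step 3: the profile hides $\zeta$.** By (3) and dominated convergence,

$$T_xF=\sum_{r\ge1}\sum_{l\le\ell_r}T_xh_{r,l}\cdot T_xS_{r,l}.$$

The functions $h_{r,l}$ are deterministic. So, for fixed $x$, the profile $T_xF$ is a fixed function of the vectors $\Xi_r=(T_xS_{r,l})_{l\le\ell_r}$.

Let $\Pi_{r,x}$ be the law of $(T_xW_{r,l})_{l\le\ell_r}$. Condition on $\zeta=\pm1$ and on the perturbations of the earlier steps. This fixes $l_r$, and only the component $l_r$ of $\Xi_r$ is shifted. The conditional law of $\Xi_r$ is therefore within total variation distance

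$$\Delta_r^\pm(x)=d_{TV}\big(T_x(\pm f^{(r)}+W_{r,1}),\,T_xW_{r,1}\big)$$

of $\Pi_{r,x}$. By successive coupling, the law of $(\Xi_r)_{r\ge1}$ given $\zeta=\pm1$ is within $\sum_r\Delta_r^\pm(x)$ of $\bigotimes_r\Pi_{r,x}$. This product does not depend on the sign. Let $F^\pm$ have the law of $F$ given $\zeta=\pm1$. Lemma 2(iii) now yields

$$\int d_{TV}(T_xF^+,T_xF^-)\,\mu(dx)\le2\sum_{r\ge1}\varepsilon_r=\varepsilon.\tag{14}$$

**Step 4: the risk.** The coordinates in $\Gamma_0$ have a nonatomic joint law. So there is a $\pm1$-valued function $s_*$ of these coordinates with mean zero. Put $M=\{s_*F=1\}$. By independence, $\mu(M)=1/2$, and the two class laws are $(1\pm s_*F)\mu$.

By (3), $T_x(s_*F)=T_xs_*\cdot T_xF$. By the first fact of Section 4.1, $x$ and $T_xF$ determine the law of $\|X_{\mathbf i}-x\|$ given $Y_{\mathbf i}$. These distances are conditionally independent given the labels, and the law of the label field does not depend on $M$. Hence $x$ and $T_xF$ determine the law of the whole list in (1).

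Let $g^0=\mathbb I_{\{s_*\phi=1\}}$. For any distance rule there is thus a Borel function $\pi$ with values in $[0,1]$ such that

$$\mathbb P\{g_{\mathbf n}(x)=g^0(x)\mid\zeta,F\}=\pi(x,T_xF).$$

By (13), outside a set of measure at most $\varepsilon$, the true label is $g^0$ when $\zeta=1$ and $1-g^0$ when $\zeta=-1$. The risk averaged over $M$ is therefore at least

$$\frac12\int\Big(1-\mathbb E\pi(x,T_xF^+)+\mathbb E\pi(x,T_xF^-)\Big)\mu(dx)-\varepsilon\ \ge\ \frac12-\frac\varepsilon2-\varepsilon,$$

where we used (14). This proves the first assertion.

For the second, apply the reverse Fatou lemma along $\mathbf n=(n,\dots,n)$. The mean over $M$ of $\limsup_n\mathbb EL_{\mathbf n}$ is at least $1/2-2\varepsilon$, so some realization of $M$ attains this bound. ∎

### 4.5 Proof of Theorem 2

Put

$$\bar T_Jf(x)=\frac1J\sum_{j=J+1}^{2J}\int f\,d\mu_{x,A^j}.$$

**Step 1: $\bar T_J\eta\to\eta$ in $L^1(\mu)$.** Let $c_{jk}=A^j\lambda_k/(1+A^j\lambda_k)$ and $\delta_{jk}=c_{jk}(1-c_{jk})$. Then $\delta_{jk}\le1/4$, and $\delta_{jk}\le A^{1-|i-j|}$ for $k\in\Lambda_i$.

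Under $\mu_{x,A^j}$ the coordinates are independent with laws $\mathcal N(c_{jk}x_k,1-c_{jk})$. Under $\nu_j=\int\mu_{x,A^j}\,\mu(dx)$ they are therefore independent with laws $\mathcal N(0,1-\delta_{jk})$. Since $\sum_k\delta_{jk}^2<\infty$, the measure $\nu_j$ has a density $q_j\in L^2(\mu)$. A Gaussian integral in each coordinate gives

$$\int q_jq_{j'}\,d\mu=\prod_k(1-\delta_{jk}\delta_{j'k})^{-1/2}\le\exp\Big(\sum_k\delta_{jk}\delta_{j'k}\Big).$$

For $J<j,j'\le2J$,

$$\sum_k\delta_{jk}\delta_{j'k}\le A^{2-|j-j'|/2}\sum_id_i\,A^{-|i-j|/2}\le\gamma_J\,A^{-|j-j'|/2}\log J,$$

where $\gamma_J\to0$ because $d_i=o(\log i)$.

Let $\bar q_J=J^{-1}\sum_{j=J+1}^{2J}q_j$ and expand $\int\bar q_J^{\,2}\,d\mu$. The pairs with $|j-j'|\le\sqrt J$ contribute at most $3J^{\gamma_J-1/2}$. The other pairs contribute at most $1+o(1)$. Hence, for large $J$ and every bounded Borel $f$,

$$\|\bar T_Jf\|_{L^1(\mu)}\le\int|f|\,\bar q_J\,d\mu\le2\|f\|_{L^2(\mu)}.\tag{15}$$

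For $x$ in the support of $\mu$ and $b>0$,

$$\mu_{x,t}\{y:\|y-x\|>2b\}\le\frac{e^{-3tb^2/2}}{\mu\{y:\|y-x\|\le b\}}\longrightarrow0\quad\text{as }t\to\infty.$$

So $\bar T_Jf\to f$ in $L^1(\mu)$ for bounded continuous $f$. Such functions are dense in $L^2(\mu)$, and (15) extends the convergence to $\eta$.

**Step 2: the sampling error.** Fix $x$, and consider the $j$-th ratio in (2). Divide its numerator and denominator by $\hat{\mathbf n}$, and call the results $\hat a$ and $\hat z$. Let $a$ and $z$ be their means, so that $a/z=\int\eta\,d\mu_{x,A^j}$.

The summands lie in $[0,1]$, so the covariance between sites $\mathbf i\neq\mathbf j$ is at most $4\alpha(|\mathbf i-\mathbf j|)$ in absolute value. Since $\theta>N$, both $\hat a$ and $\hat z$ have variance $O(1/\hat{\mathbf n})$, uniformly in $j$. Since $A^{2J}\le\sqrt{\log\hat{\mathbf n}}$, Jensen's inequality gives

$$z\ge\exp\Big(-\tfrac12\sqrt{\log\hat{\mathbf n}}\ \mathbb E\|X-x\|^2\Big).$$

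As $0\le\hat a/\hat z\le1$, it follows that

$$\mathbb E\Big|\frac{\hat a}{\hat z}-\frac az\Big|\le\frac{\mathbb E|\hat a-a|+\mathbb E|\hat z-z|}{z}\longrightarrow0,$$

uniformly in $J<j\le2J$. By dominated convergence and Step 1, $\mathbb E\int|\eta_{\mathbf n}-\eta|\,d\mu\to0$. The theorem follows from the inequality $L_{\mathbf n}-L^*\le2\int|\eta_{\mathbf n}-\eta|\,d\mu$ (Devroye et al., 1996, Theorem 2.2). ∎

## Bibliographie

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Ann. Inst. Statist. Math.*, 58, 619–633.

[2] Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM: PS*, 10, 340–355.

[3] Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika*, 18, 157–160.

[4] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

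[5] Enflo, P. (1973). A counterexample to the approximation problem in Banach spaces. *Acta Math.*, 130, 309–317.

[6] Györfi, L. and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.*, 22, No. 151.

[7] Hanneke, S., Kontorovich, A., Sabato, S. and Weiss, R. (2021). Universal Bayes consistency in metric spaces. *Ann. Statist.*, 49, 2129–2150.

[8] Mattila, P. (1980). Differentiation of measures on uniform spaces. In *Measure Theory, Oberwolfach 1979*, Lecture Notes in Math. 794, Springer.

[9] Pestov, V. G. (2025). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

[10] Preiss, D. (1981). Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin.*, 22, 181–193.

[11] Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.*, 23, 2439–2466.

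[12] Preiss, D. and Tišer, J. (1991). Measures in Banach spaces are determined by their values on balls. *Mathematika*, 38, 391–397.

[13] Tišer, J. (1988). Differentiation theorem for Gaussian measures on Hilbert space. *Trans. Amer. Math. Soc.*, 308, 655–666.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[15] Younso, A. (n.d.). Kernel classification rule for functional random fields. Damascus University.

[16] *The Lebesgue differentiation theorem in infinite dimensions* (2026). Preprint, arXiv:2612.15441.

[17] *The Lebesgue differentiation theorem under renorming in infinite dimensions* (2026). Preprint, arXiv:2612.20851.
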